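# Weisfeiler and Leman Keep a Secret: Exact Graph Transformations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which graph invariants can be matched exactly by a graph transformation followed by the Weisfeiler-Leman test (WL). Known simulation theorems guarantee that WL sees at least as much as a given algorithm. We also require that it sees nothing else. We prove that this is possible for every polynomial-time invariant, with a transformation that only copies the adjacency bits into the features of a fixed graph. The reason is that WL can evaluate any Boolean circuit, on a graph of linear size, while its colour histograms depend on nothing but the output. This strengthens Grohe's theorem that WL equivalence is P-complete. Our transformation breaks symmetry, and we prove that this is necessary: no equivariant transformation built from tuples of bounded length and finitely many features matches the graph spectrum exactly, even with unlimited computation.

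**Keywords:** Graph Transformations · Weisfeiler-Leman · Expressiveness · Garbled Circuits.

## 1 Introduction

Message passing graph neural networks (GNNs) distinguish at most the graphs that the Weisfeiler-Leman test (WL) distinguishes [20, 27]. Jogl, Thiessen, and Gärtner [15] showed that several stronger architectures [5, 6, 19] can be replaced by a graph transformation followed by ordinary message passing. Their theorems are one-sided: WL on the transformed graph is *at least* as expressive as the original algorithm.

We study *exact* transformations, after which WL distinguishes precisely the graphs that a given test $A$ distinguishes. Exactness is what one needs to impose an invariance by preprocessing. If a transformation is exact for the spectrum, then every GNN applied to its output computes a function of the spectrum, whatever its weights and depth.

The conclusion of [15] describes a trivial exact transformation: run $A$ and store the result in the feature of a single vertex. Its authors call for a formalization that excludes such constructions. The obvious attempt is to limit the computation that the transformation may do. Then WL must do the work of $A$ itself. But WL never forgets an intermediate result, since each colouring refines the previous one. This suggests that an exact transformation must do most of the computing. We show that it need not do any.

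**Contributions.** We introduce *circuit encoding* (Section 4), which turns a circuit $C$ and an input $x$ into a graph $G_C(x)$ of linear size. The input affects only vertex features, each of which depends on at most one bit. We prove that WL distinguishes $G_C(x)$ from $G_C(x')$ if and only if $C(x)\neq C(x')$. Consequently, polynomial-size transformations that merely copy bits match exactly the tests that have polynomial-size circuits.

We then consider *tuple transformations* (Section 5), a class of equivariant transformations that contains cellular ring encoding, subgraph bag encoding with ego-networks, and the δ-k graph transformation of [15]. We prove that none of them is exact for the spectrum, or for WL combined with the spectrum. Thus symmetry limits what a transformation can match, while a bound on its computation excludes no polynomial-time test.

## 2 Related Work

Three lines of work are close to ours. The first studies graph transformations. Replacing higher-order message passing by a transformation was proposed in [15] and by Veličković [26]. Jogl et al. [16] later developed general notions of strong and weak simulation, which guarantee that no expressiveness is lost. Upper bounds in terms of the WL hierarchy follow from logical interpretations [21], and Kunisky and Sawczuk [18] determine optimal bounds of this type for line graphs. These results do not address matching an arbitrary prescribed test.

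The second line concerns complexity. The closest result is due to Grohe [13], who proved that WL equivalence is P-complete. His reduction maps a circuit and its input to a *pair* of graphs whose equivalence depends on the output, and the colouring records the values of the individual gates. We map each input to a *single* graph whose WL class depends only on the output. This is a kernel reduction in the sense of Fortnow and Grochow [10]. Such reductions do not follow from many-one reductions in general [9].

The third line is cryptographic. Garbled circuits [28] and randomized encodings [14, 17] reveal the output of a computation and hide everything else. Theorem 1 is an analogue in which WL is both the evaluator and the adversary. It uses neither randomness nor hardness assumptions.

Several ingredients are borrowed. Our addition gadget is essentially Torán's [25], which generalizes that of Cai, Fürer, and Immerman [8]. The regularity of Latin squares goes back to Bose [7], and pairwise uniform constraints are a known way to fool local relaxations [4]. Section 5 uses the polynomial behaviour of counts in blown-up graphs, as in [11], and the spectra of cycles with complex weights, as in [24].

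## 3 Background

Graphs are finite and simple. Input graphs have vertex set $\{1,\dots,n\}$, and transformed graphs carry vertex features. WL starts with the feature of $v$ as its colour $c_v^0$ and computes
$$c_v^{t+1}=\big(c_v^t,\{\!\{c_w^t\mid w\in\mathcal N(v)\}\!\}\big).$$
We write $G\equiv H$ if the colour histograms of $G$ and $H$ agree in every iteration.

A *test* is a function $A$ on graphs that is invariant under isomorphism. Throughout, we compare tests on pairs of graphs with the same number of vertices. A transformation $T$ is *exact* for $A$ if all such pairs satisfy
$$T(G)\equiv T(H)\iff A(G)=A(H).$$

An assignment of names to vertices is *equitable* if vertices with the same name have the same feature and the same number of neighbours of each name. Its *quotient* lists, for every name in use, the feature, the number of vertices, and these numbers of neighbours.

On a graph with $n$ vertices, $c^n$ is equitable. We fix an order on the features and order the colours of each iteration lexicographically. Naming each vertex by the rank of its colour among those that occur in $c^n$ gives the *canonical quotient*. It can be computed in polynomial time by replacing colours with their ranks after each iteration. The following facts are standard [22].

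**Lemma 1.** *If $G$ and $H$ have equitable namings with the same quotient, then equally named vertices have the same colour in every iteration, and $G\equiv H$. Moreover, $G\equiv H$ if and only if their canonical quotients are equal.*

*Proof.* By induction on $t$, the colour $c_v^t$ is determined by the name of $v$ and the quotient. This gives the first claim and one direction of the second. For the other direction, the histogram of iteration $n+1$ determines the canonical quotient. □

## 4 Circuit Encoding

We represent each wire of a circuit by four vertices, one of which is *active* and stands for the value of the wire. WL will find the active vertex without learning which of the four it is. For this, the other three must keep a common colour forever, even after the output has been read.

### 4.1 Quiet Triples

Let $Q=\{0,1,2,3\}$. A *table* $M$ is a finite multiset of triples in $Q^3$, called *rows*, and $M(t)$ is the multiplicity of the triple $t$. A *line* is a set of four triples obtained by fixing two coordinates. A table has *index* $\lambda$ if every line contains exactly $\lambda$ rows. A triple $t$ is *quiet* if the nine triples that differ from $t$ in exactly one coordinate all have the same multiplicity.

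Gates use two tables. Let $\sigma$ be the permutation of $Q$ that swaps 2 and 3. With arithmetic modulo 4, set
$$\mathrm{ADD}=\{(a,b,a+b)\mid a,b\in Q\},\qquad \mathrm{SUB}=\{(a,b,1+a-\sigma(b))\mid a,b\in Q\}.$$
For bits $x,y$ and $z=x+y$ we have
$$1+z-\sigma(z)=\mathrm{NAND}(x,y).\tag{1}$$

Outputs use a third table. Here we identify $0,1,2,3$ with the elements $0,1,\omega,\omega^2$ of the field $\mathbb F_4$. The table READ is the multiset union of the six planes
$$P_{i,\theta}=\{a\in\mathbb F_4^3\mid a_i=\theta(a_j+a_l)\},\qquad i\in\{1,2,3\},\quad\theta\in\{\omega,\omega^2\},$$
where $j$ and $l$ are the two coordinates other than $i$.

**Lemma 2.** *ADD and SUB have index 1, and all their rows are quiet. READ has index 6. In READ, the triples $(0,0,0)$ and $(1,1,1)$ are quiet and have multiplicities 6 and 0, respectively.*

*Proof.* In ADD, in SUB, and in each plane, any two coordinates determine the third. This gives the indices. A triple whose multiplicity equals the index is quiet, because all other triples on its three lines have multiplicity 0. This covers the rows of ADD and SUB, and $(0,0,0)$ in READ.

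No plane contains $(1,1,1)$. The triple $(a,1,1)$ lies in $P_{1,\theta}$ if and only if $a=0$. It lies in $P_{2,\theta}$, and likewise in $P_{3,\theta}$, if and only if $a=1+\theta^{-1}=\theta$. Hence it has multiplicity 2 for every $a\ne1$. As READ is invariant under permuting coordinates, $(1,1,1)$ is quiet. □

### 4.2 Graph Transformation

Let $C$ be a circuit of depth $d$ with $\ell$ inputs, $s$ binary NAND gates, and $m\geq1$ outputs. We create one *wire* for each input and two wires $g',g$ for each gate $g$. A *gadget* $(M,w_1,w_2,w_3)$ consists of a table and three wires, which need not be distinct.

A gate $g$ with arguments $u,v$ yields the two *gate gadgets* $(\mathrm{ADD},u,v,g')$ and $(\mathrm{SUB},g',g',g)$. If the $j$-th output is carried by the wire $w$, then the $j$-th *reader* is the gadget $(\mathrm{READ},w,w,w)$.

**Definition 1 (Circuit Encoding).** *For $x\in\{0,1\}^\ell$, the graph $G_C(x)$ has the following vertices and edges.*

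1. *For every wire $w$ and $a\in Q$, there is a wire vertex $(w,a)$.*
2. *For every gadget $\gamma=(M,w_1,w_2,w_3)$, $i\in\{1,2,3\}$, and $a\in Q$, there is a port vertex $(\gamma,i,a)$ adjacent to $(w_i,a)$.*
3. *For every gadget $\gamma$ and every row $r$ of its table, counted with multiplicity, there is a row vertex adjacent to $(\gamma,i,r_i)$ for $i=1,2,3$.*
4. *There is a path $o_1,\dots,o_m$, and $o_j$ is adjacent to all row vertices of the $j$-th reader.*

*The features are "wire", "port $i$", "gate row", "reader row", and "output", with two exceptions. The vertex $o_1$ has the feature "first". For every input wire $w$, the vertex $(w,x_w)$ has the feature "on".*

**Theorem 1.** *For all inputs $x,x'$, the following are equivalent.*

1. *$C(x)=C(x')$.*
2. *$G_C(x)\equiv G_C(x')$.*
3. *In every iteration, $o_1$ has the same colour in both graphs.*

*If $C(x)\neq C(x')$, then the histograms differ in iteration $\max\{8d+3,m\}$.*

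The graph has $4\ell+64s+109m$ vertices, $O(s+m)$ edges, and nine possible features. Its vertices and edges do not depend on $x$. If no input or gate is used more than four times, which costs a constant factor in size, then its maximum degree is at most 98.

*Proof Sketch.* (Full proof in Appendix A.) In a gate gadget, the first two active ports have a unique common row, which identifies the third. Hence WL finds all active vertices. A reader has a row with three active ports exactly if its output bit is 0.

For the converse, we name each wire and port vertex by its position and by whether it is active, and each row by its gadget and its set of active ports. This naming is equitable because the active triple of every gadget is quiet. Its quotient depends only on the multiplicities of the active triples. By Lemma 2, these depend only on $C(x)$. □

### 4.3 Template Transformations

A *template transformation* is given by one graph $\Gamma_n$ for each $n$. The feature of each vertex of $\Gamma_n$ is either a constant or a function of one adjacency bit. To transform an $n$-vertex graph, one fills in these features.

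**Proposition 1.** *A test has an exact template transformation of polynomial size if and only if it is equally expressive as a test computed by polynomial-size circuits. The templates can be constructed in polynomial time if and only if the latter test can be chosen to run in polynomial time.*

*Proof.* Given the circuits, apply Theorem 1 with the adjacency bits as input. A polynomial-time test, with its output padded to a fixed length for each $n$, has circuits that can be constructed in polynomial time. Conversely, let $T$ be exact for $A$. By Lemma 1, the canonical quotient of $T(G)$ is a test that is equally expressive as $A$. It can be computed in polynomial time from $G$ and $\Gamma_n$. □

For example, there are polynomial-size templates on which WL sees exactly the spectrum, exactly the number of spanning trees, or only whether the graph is planar. Canonical forms can be computed in quasipolynomial time in general [2] and in polynomial time for bounded degree [3]. Hence templates of the corresponding sizes make WL a complete isomorphism test.

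Like random features [1], templates break symmetry: they use the numbering of the vertices, so isomorphic inputs need not give isomorphic outputs. Here, however, the outputs are WL-equivalent. Every GNN applied to them is therefore exactly permutation invariant. The same holds for predictions on vertices.

**Proposition 2.** *Let $A(G,v)$ be a polynomial-time invariant of rooted graphs. There is a polynomial-size template transformation with $V(G)\subseteq V(T(G))$ such that, for graphs of the same order, $v\in V(G)$ and $w\in V(H)$ have the same colour in every iteration if and only if $A(G,v)=A(H,w)$.*

*Proof.* Let $C$ compute $A$ from the adjacency bits and the binary index of the root. Take the disjoint union of the graphs $G_C(G,v)$ over all $v\in V(G)$, and identify $v$ with the vertex $o_1$ of its copy. Apply Theorem 1. □

Theorem 1 also sharpens the P-completeness of WL equivalence [13]. Apply it to the circuits of a P-complete language. For each input length, all resulting graphs fall into at most two WL classes, one for accepted and one for rejected inputs. So it is P-hard even to tell apart two classes that are fixed in advance for each length.

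## 5 Tuple Transformations

Transformations used in practice are usually equivariant, and their vertices stand for small pieces of the input graph. We show that such transformations cannot match even some very simple tests.

### 5.1 Definition

A *tagged tuple* of $G$ is an element of $V(G)^k\times\{1,\dots,\tau\}$. Automorphisms of $G$ act on the $k$ entries and fix the tag.

**Definition 2 (Tuple Transformation).** *A transformation $T$ is a tuple transformation if it uses finitely many features and there are constants $k,\tau$ such that the following holds for every graph $G$.*

1. *The vertices of $T(G)$ are disjoint nonempty sets of tagged tuples. All tuples in one vertex have the same set of entries.*
2. *Every automorphism of $G$ induces a feature-preserving automorphism of $T(G)$.*

We do not require $T$ to be local, logically definable, or even computable.

Cellular ring encoding with rings of length at most $k$ is an example: a cell is the set of all $k$-tuples whose entries form its vertex set. Subgraph bag encoding with ego-networks uses pairs and three tags. The δ-k graph transformation uses tuples of length $k+1$.

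A circuit encoding of polynomial size has nine features, and its vertices can be indexed by tagged tuples of bounded length. So it meets every requirement except the second.

### 5.2 Spectra

The adjacency and Laplacian spectra can be computed in polynomial time, as characteristic polynomials. They are also determined by 3-WL (see [23]). By [15, Theorem 3], some tuple transformation is therefore *at least* as expressive as both. But it must then reveal more.

**Theorem 2.** *For every tuple transformation $T$, there are connected graphs $G\equiv H$ for which one of the following holds.*

1. *They have the same adjacency spectrum and the same Laplacian spectrum, but $T(G)\not\equiv T(H)$.*
2. *They have different adjacency spectra and different Laplacian spectra, but $T(G)\equiv T(H)$.*

*In particular, $T$ is not exact for either spectrum, alone or combined with WL.*

By Proposition 1, the theorem fails without equivariance. It also fails with arbitrary features, because of the trivial transformation.

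*Proof Sketch.* (Full proof in Appendix B.) We build WL-equivalent graphs from $L>k$ segments arranged in a cycle. Each segment stores an angle in the sizes of its classes of twins, and the spectrum records exactly the sum of the angles. By a Ramsey argument, $T$ follows one fixed rule on a large grid of angles. On this grid, every entry of the canonical quotient is a trigonometric polynomial of degree at most $k$. Such a polynomial can depend only on the sum of $L>k$ angles only if it is constant. □

## 6 Conclusion

WL can carry out any computation and reveal only its result. Hence the effect of the trivial transformation can be reproduced, for every polynomial-time test, by a transformation that only copies bits. Equivariance is a real restriction: tuple transformations cannot reveal the spectrum without revealing more.

Our results concern expressiveness only. Circuit encoding uses a number of iterations proportional to the depth of the circuit, and we make no claim about predictive performance. Two questions remain open. First, Theorem 1 hides the input from WL, and we do not know whether it can also be hidden from higher-dimensional WL. Second, we do not know whether Theorem 2 extends to equivariant templates with polynomially many tags.

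## A Proof for Circuit Encoding

An input $x$ gives every wire $w$ a value $\mathrm{val}(w)\in Q$. Input wires and gate wires $g$ take their Boolean values. The wire $g'$ takes the sum of the two arguments of $g$. The *active triple* of a gadget $\gamma=(M,w_1,w_2,w_3)$ is
$$t=(\mathrm{val}(w_1),\mathrm{val}(w_2),\mathrm{val}(w_3)).$$
The wire vertices $(w,\mathrm{val}(w))$ and the port vertices $(\gamma,i,t_i)$ are *active*.

By (1), the active triple of a gate gadget is a row of its table. The active triple of a reader is $(0,0,0)$ or $(1,1,1)$. By Lemma 2, every active triple is quiet.

### A.1 WL Learns Nothing but the Output

We prove that statement 1 of Theorem 1 implies statements 2 and 3.

*Proof.* We name the vertices of $G_C(x)$ as follows.

- A wire vertex $(w,a)$ is named by $w$ and by whether it is active.
- A port vertex $(\gamma,i,a)$ is named by $(\gamma,i)$ and by whether it is active.
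- A vertex for the row $r$ of $\gamma$ is named by $\gamma$ and the set $I=\{i\mid r_i=t_i\}$.
- Each $o_j$ has a name of its own.

Names determine features. We show that the naming is equitable and compute its quotient.

Fix a gadget $\gamma$ whose table $M$ has index $\lambda$, and let $\mu=M(t)$. As $t$ is quiet, each triple that differs from $t$ in one coordinate has multiplicity $\nu=(\lambda-\mu)/3$. Let $\{i,j,l\}=\{1,2,3\}$. The port vertex $(\gamma,i,a)$ is adjacent to the $4\lambda$ rows with $r_i=a$. They split as follows.

| | $r_j=t_j,\ r_l=t_l$ | $r_j=t_j,\ r_l\ne t_l$ | $r_j\ne t_j,\ r_l=t_l$ | $r_j\ne t_j,\ r_l\ne t_l$ |
|---|---|---|---|---|
| $a=t_i$ | $\mu$ | $\lambda-\mu$ | $\lambda-\mu$ | $2\lambda+\mu$ |
| $a\neq t_i$ | $\nu$ | $\lambda-\nu$ | $\lambda-\nu$ | $2\lambda+\nu$ |

The first column is the multiplicity of a single triple. The first and second columns together count the rows on a line, and so do the first and third. The last column is the remainder of $4\lambda$. In particular, the three inactive vertices of a port have the same counts.

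The table also gives the number of rows with each name. For $|I|=3,2,1,0$ it is $\mu$, $\lambda-\mu$, $2\lambda+\mu$, and $3(2\lambda+\nu)$, respectively.

We check the remaining adjacencies. A port vertex has one wire neighbour, which lies in $w_i$ and has the same activity. A vertex of a wire $w$ has one neighbour in each port attached to $w$, again with the same activity. A row named $(\gamma,I)$ has one neighbour in each port $i$ of $\gamma$, which is active exactly if $i\in I$. If $\gamma$ is the $j$-th reader, then the row is also adjacent to $o_j$. Finally, $o_j$ is adjacent to its neighbours on the path and to all rows of its reader, which we have just counted.

Hence the naming is equitable, and its quotient is determined by $C$ and the pairs $(\lambda,\mu)$ of the gadgets. For a gate gadget, this pair is always $(1,1)$. For a reader, it is $(6,6)$ if the output bit is 0 and $(6,0)$ otherwise. So $C(x)=C(x')$ implies that the quotients are equal. Lemma 1 gives statements 2 and 3. □

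### A.2 WL Learns the Output

We prove that statements 2 and 3 both fail if $C(x)\ne C(x')$.

*Proof.* Let $S=(S_x)_x$ assign to every input $x$ a set of vertices of $G_C(x)$. We call $S$ *visible at time $t$* if there is a set $K$ of colours, independent of $x$, such that $S_x=\{v\mid c_v^t\in K\}$ for all $x$.

Sets defined by features are visible at time 0. The sets visible at time $t$ are closed under Boolean operations and remain visible later. If $S$ is visible at time $t$, then the set $\mathcal N(S)$ of vertices with a neighbour in $S$ is visible at time $t+1$.

Give the input wires level 0. Give the third wire of a gate gadget the level one above the maximum of the levels of its first two wires. All levels are at most $2d$. Let $W_h$ be the set of active vertices of the wires of level at most $h$. We show by induction that $W_h$ is visible at time $4h$.

**Base case:** $W_0$ consists of the vertices with the feature "on".

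**Induction hypothesis:** $W_h$ is visible at time $4h$.

**Induction step:** For $i=1,2$, let $S_i$ be the set of vertices in $\mathcal N(W_h)$ with the feature "port $i$". Let $R$ be the set of gate rows in $\mathcal N(S_1)\cap\mathcal N(S_2)$. Then $R$ is visible at time $4h+2$.

Gate tables have index 1. So $R$ consists exactly of the active triples of those gate gadgets whose first two wires have level at most $h$. The neighbours of $R$ with the feature "port 3" are visible at time $4h+3$, and their wire neighbours at time $4h+4$. These wire vertices, together with $W_0$, form $W_{h+1}$. This completes the induction.

Thus the set of all active wire vertices is visible at time $8d$, and the set of active port vertices at time $8d+1$. Let $Z$ be the set of reader rows that have an active neighbour in each of the three ports. It is visible at time $8d+2$. By Lemma 2, $o_j\in\mathcal N(Z)$ if and only if the $j$-th output bit is 0.

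The set $\{o_1\}$ is visible at time 0. The vertex $o_{j+1}$ is the only neighbour of $o_j$ that has the feature "output" and is not among $o_1,\dots,o_j$. So $\{o_j\}$ is visible at time $j-1$.

Therefore $Y_j=\{o_j\}\cap\mathcal N(Z)$ is visible at time $\max\{8d+3,m\}$, and it is nonempty exactly if the $j$-th output bit is 0. If $C(x)$ and $C(x')$ differ in bit $j$, then the histograms differ at that time. Applying $\mathcal N$ to $Y_j$ a total of $j-1$ times gives a visible set that contains $o_1$ for exactly one of the two inputs. So the colours of $o_1$ eventually differ as well. This concludes the proof of Theorem 1. □

## B Proof for Tuple Transformations

Fix a tuple transformation $T$ with tuples of length $k$, and let $L=\max\{3,k+1\}$. We use the finite form of Gallai's theorem [12].

**Theorem 3 (Gallai).** *For every finite set $S\subset\mathbb Z^L$ and every $K$, there is a $D$ such that every colouring of $\{0,\dots,D\}^L$ with $K$ colours has a monochromatic subset $a+hS$, where $a\in\mathbb Z^L$ and $h$ is a positive integer.*

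### B.1 The Graphs

Let $\zeta=(3+4\mathrm i)/5$. It has modulus 1. Its minimal polynomial is $5X^2-6X+5$, so it is not a root of unity.

For a positive integer $D$, put $R=5^D$ and $N=R+2k$. Let $e\in\{0,\dots,D\}^L$, with coordinates indexed modulo $L$, and write $|e|=\sum_j e_j$. The numbers $z_j=R\zeta^{e_j}$ have integer real and imaginary parts. Define integers $n_j(0),\dots,n_j(3)\geq 2k$ by
$$n_j(0)=N+\operatorname{Re}z_j,\quad n_j(1)=N+\operatorname{Im}z_j,\quad n_j(2)=N-\operatorname{Re}z_j,\quad n_j(3)=N-\operatorname{Im}z_j.$$

The graph $G_e$ has a *hub* $(j,a)$ for each $j\in\mathbb Z_L$ and $a\in\mathbb Z_4$. For all $j\in\mathbb Z_L$ and $a,b\in\mathbb Z_4$, it also has a *block* of $n_j(b-a)$ vertices. Each vertex of this block is adjacent to exactly the hubs $(j,a)$ and $(j+1,b)$.

This graph is connected and bipartite. One side has $4L$ vertices of degree $8N$, and the other has $16NL$ vertices of degree 2. By Lemma 1, all graphs $G_e$ with the same $D$ are WL-equivalent.

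**Lemma 3.** *For fixed $D$, the graphs $G_e$ and $G_{e'}$ have the same adjacency spectrum if and only if $|e|=|e'|$. The same holds for the Laplacian spectrum.*

*Proof.* Let $B$ be the incidence matrix between hubs and block vertices. Then $BB^\top=8NI+W$. Here $W$ is symmetric, has the entry $n_j(b-a)$ between $(j,a)$ and $(j+1,b)$, and is zero elsewhere. Let $\chi_W$ be its characteristic polynomial. By Schur complements, the adjacency matrix and the Laplacian of $G_e$ have the characteristic polynomials
$$X^{16NL-4L}\,\chi_W(X^2-8N)\quad\text{and}\quad (X-2)^{16NL-4L}\,\chi_W\big((X-8N)(X-2)-8N\big).$$
Each of them determines $\chi_W$ and is determined by it.

For $q\in\mathbb Z_4$, the vectors of the form $(j,a)\mapsto g_j\,\mathrm i^{qa}$ form a $W$-invariant subspace, and the whole space is the direct sum of these four subspaces. On the $q$-th subspace, $W$ acts on $g$ as a Hermitian $L\times L$ matrix $W_q$ supported on a cycle. Its entry at $(j,j+1)$ is $\sum_b n_j(b)\,\mathrm i^{qb}$. For $q=0,1,2,3$, this equals $4N$, $2z_j$, $0$, and $2\bar z_j$, respectively. So $W_0$ and $W_2$ do not depend on $e$.

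In the Leibniz expansion of $\det(XI-W_1)$, only the matchings of the cycle and its two rotations contribute. The matchings give a monic polynomial $P(X)$ that depends only on the moduli $|2z_j|=2R$. The rotations give $-2\operatorname{Re}\prod_j 2z_j$. The matrix $W_3$ has the same characteristic polynomial. Hence
$$\chi_W(X)=\chi_{W_0}(X)\,\chi_{W_2}(X)\,\Big(P(X)-2(2R)^L\operatorname{Re}\zeta^{|e|}\Big)^2 .$$

Monic square roots are unique. So two such polynomials agree if and only if $\operatorname{Re}\zeta^{|e|}=\operatorname{Re}\zeta^{|e'|}$, that is, $\zeta^{|e|}=\zeta^{\pm|e'|}$. Since $\zeta$ is not a root of unity and $|e|,|e'|\geq0$, this is equivalent to $|e|=|e'|$. □

### B.2 Patterns

The *type* of a tagged tuple, or of a pair of tagged tuples, records the tags, the hub or block of every entry, and which entries are equal. There are finitely many types. As every block has at least $2k$ vertices, the same types occur for all $D$ and $e$. Every permutation within the blocks is an automorphism of $G_e$. Hence any two pairs of the same type are related by an automorphism.

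The *pattern* of $e$ records the following for every type of pair $(p,q)$:

- whether $p$ belongs to a vertex of $T(G_e)$ and, if so, the feature of this vertex and its rank in the canonical quotient;
- whether $p$ and $q$ belong to the same vertex;
- whether $p$ and $q$ belong to adjacent vertices.

This is well defined by the second condition of Definition 2, since automorphisms preserve WL colours. For the same reason, the number of ranks is at most the number of types. So the number of possible patterns is bounded by a constant $K$ that does not depend on $D$.

**Lemma 4.** *Fix $D$ and a pattern. For all $e$ with this pattern, the canonical quotients of $T(G_e)$ have the same ranks and features. On these $e$, each numerical entry of the quotient is given by a function*
$$f(e)=\sum_{\mathbf m\in\mathbb Z^L,\ \|\mathbf m\|_1\le k}\kappa_{\mathbf m}\,\zeta^{\mathbf m\cdot e}$$
*with complex coefficients that do not depend on $e$.*

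*Proof.* The ranks and features are part of the pattern. For a tagged tuple $q$ that belongs to a vertex, let $s(q)$ be the number of tagged tuples in that vertex. Each such tuple $q'$ has the same entries as $q$, so it is determined by $q$ and the type of $(q,q')$. Therefore $s(q)$ depends only on the pattern and the type of $q$.

The number of vertices of rank $\rho$ is the sum of $1/s(q)$ over all $q$ in vertices of rank $\rho$. To count the neighbours of rank $\rho$ of the vertex containing $p$, we restrict this sum to the $q$ in vertices adjacent to it. In both cases, the pattern specifies which types of $q$, or of $(p,q)$, contribute.

For fixed $p$, the number of $q$ for which $(p,q)$ has a given compatible type is
$$\prod_{\beta}\ \prod_{r=0}^{b_\beta-1}\big(|\beta|-a_\beta-r\big).$$
Here $\beta$ ranges over the blocks, $a_\beta$ is the number of distinct entries of $p$ in $\beta$, and $b_\beta$ is the number of distinct entries of $q$ in $\beta$ that do not occur in $p$. The same formula without $p$ counts the tuples $q$ of a given type. Since $\sum_\beta b_\beta\le k$, each entry of the quotient is a fixed polynomial of degree at most $k$ in the block sizes. Each block size is a fixed linear combination of $1$, $\zeta^{e_j}$, and $\zeta^{-e_j}$ for one $j$. Expanding gives the claim. □

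### B.3 Proof of Theorem 2

*Proof.* Apply Theorem 3 with $S=\{0,\dots,2k+1\}^L$ and the constant $K$ from above. We obtain $D$, $a$, and $h$ such that all $e\in a+hS$ have the same pattern.

Suppose that there are $e,e'\in a+hS$ with $|e|=|e'|$ and $T(G_e)\not\equiv T(G_{e'})$. Then the first alternative of Theorem 2 holds by Lemma 3. So assume that there is no such pair. By Lemma 1, points of $a+hS$ with equal coordinate sums then have equal canonical quotients.

Let $f$ be a numerical entry of the quotient, as in Lemma 4. With $\eta=\zeta^h$, write
$$g(y)=f(a+hy)=\sum_{\|\mathbf m\|_1\le k}\kappa'_{\mathbf m}\,\eta^{\mathbf m\cdot y}.$$
Let $u_1,\dots,u_L$ be the unit vectors. For $y\in\{0,\dots,2k\}^L$ and every $j$, the points $y+u_1$ and $y+u_j$ lie in $S$ and have the same coordinate sum. Hence
$$0=g(y+u_1)-g(y+u_j)=\sum_{\mathbf m}\kappa'_{\mathbf m}\,(\eta^{m_1}-\eta^{m_j})\,\eta^{\mathbf m\cdot y}.$$

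Consider the square matrix $(\eta^{\mathbf m\cdot y})$ indexed by $y\in\{0,\dots,2k\}^L$ and $\mathbf m\in\{-k,\dots,k\}^L$. It is a Kronecker power of the Vandermonde matrix with nodes $\eta^{-k},\dots,\eta^{k}$. These nodes are distinct, as $\eta$ is not a root of unity. So the matrix is invertible, and $\kappa'_{\mathbf m}(\eta^{m_1}-\eta^{m_j})=0$ for all $\mathbf m$ and $j$.

Thus $\kappa'_{\mathbf m}\neq0$ implies $m_1=\dots=m_L$. Since $\|\mathbf m\|_1\le k<L$, this forces $\mathbf m=0$. So $g$ is constant.

This holds for every entry, so the canonical quotient is the same at all points of $a+hS$. In particular, $T(G_a)\equiv T(G_{a+hu_1})$. As $|a+hu_1|=|a|+h$, Lemma 3 shows that $G_a$ and $G_{a+hu_1}$ differ in both spectra. This is the second alternative, and it concludes the proof of Theorem 2. □
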